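# Sequential Budget Allocation for Selecting an Optimal Subset of Normal Designs: The Best Error Rate Within a Factor of Two

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast the probability of missing the top-$m$ of $k$ designs can decay with the simulation budget, for independent normal outputs with known variances. Given any set of candidate mean vectors and any target rate on it, we show that a one-stage allocation problem determines, within a factor of two, the largest multiple of the target that a sequential procedure can guarantee. When nothing is known about the means, a closed-form rule guarantees the best possible fraction of the OCBA-m rate, up to a universal constant. When the variance is common and the means are known up to their labels, our procedure strictly beats every static allocation with sample-mean selection, provided $k\ge3$. The largest gain is of order $\log k$. In this setting we also evaluate the optimal rate, up to universal constants, for two classes of configurations.

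## 1. Introduction

We consider dividing $T$ simulation replications among $k$ designs so as to identify the $m$ designs with the smallest means. Population-based search methods face this task whenever they choose an elite set from noisy evaluations.

Chen, He, and Fu (journal version: Chen et al. 2008) bound the posterior probability of correct selection from below by comparing each design with a constant $c$. Their Theorem 1 states that the OCBA-m allocation $N_i\propto\sigma_i^2/\delta_i^2$, where $\delta_i$ is the sample mean minus $c$, is asymptotically a local maximizer of this bound. The theorem treats the $\delta_i$ as given. It does not determine how often a sequential procedure selects incorrectly, or how well the best such procedure can do. We address both questions.

Much later work refines the static allocation or the posterior rate, often in the framework of Glynn and Juneja (2004); see Gao and Chen (2015), Zhang et al. (2021), and Goldberger and Rudi (2026). However, already for $m=1$ and many designs, no procedure attains the best static rate at every mean vector (Degenne 2023, Goldberger 2026; see also Carpentier and Locatelli 2016). One must therefore specify which rates are wanted at which mean vectors.

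Two gaps remain in this theory. First, for $m=1$, Komiyama, Tsuchiya, and Honda (2022) bound the attainable rates by a one-stage game, but their procedure attains the value of a different game whose number of stages tends to infinity. Vijayan (2025) treats finitely many hypotheses by differential games and approachability. We know of no general constant-factor relation between the one-stage game and the attainable rates.

Second, suppose the means are known up to their labels. For $m=1$ and Bernoulli outputs, Audibert, Bubeck, and Munos (2010) place the best rate between the orders $1/H_1$ and $1/H_2$. These two functions of the gaps can differ by a factor of order $\log k$. Gabillon et al. (2012) and Bubeck et al. (2013) give related guarantees for top-$m$ selection.

We prove the following for independent normal outputs with known variances and a unique optimal subset.

1. A one-stage value $V$ determines the optimal sequential rate within a factor of two, for arbitrary variances, candidate means, and target rates (Theorem 1).
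2. With unrestricted means, the best guaranteed fraction of the OCBA-m rate is of order $1/\kappa$, for an explicit function $\kappa$ of the variances (Theorem 2).
3. With a common variance, means known up to labels, and $k\ge3$, the value $V$ strictly exceeds the best rate of static allocation with sample-mean selection (Theorem 3).
4. With a common variance and means known up to labels, the optimal rate lies between the orders $1/H_1$ and $1/(H_2+H_{\rm pair})$, where $H_{\rm pair}$ is a new term. Each end is attained on an explicit class of configurations (Theorem 4).

The upper bound of Section 3.1 and the smoothing update of Section 3.2, including its convexity argument, are adapted from Komiyama et al. (2022). We add an allocation criterion that can be summed over rounds, which removes the need for a multistage game. Steering toward a convex target in this way is in the spirit of Blackwell (1956) and Vijayan (2025).

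Section 2 states the problem. Section 3 derives the procedure and its rate. Section 4 compares it with other allocations, and Section 5 concludes.

## 2. Problem Statement

Our notation is as follows:

- $T$ = simulation budget,
- $\theta=(\theta_1,\dots,\theta_k)$ = vector of means,
- $\sigma_i^2>0$ = known variance of design $i$,
- $N_i$ = number of replications given to design $i$,
- $S(\theta)$ = set of the $m$ designs with the smallest means, $1\le m<k$,
- $S_m$ = selected subset,
- $\mathcal W$ = set of probability vectors on the $k$ designs.

Replications of design $i$ are $N(\theta_i,\sigma_i^2)$, and all replications are independent. For each $T$, a *procedure* takes at most $T$ replications, sequentially and possibly with randomization, and then reports $S_m$. Its *rate* at $\theta$ is
$$e(\theta)=\liminf_{T\to\infty}-\frac1T\log P_\theta\{S_m\ne S(\theta)\}.$$

Let $\Theta$ be any set of mean vectors that have unique optimal subsets, not all the same. Let $r:\Theta\to(0,\infty)$ be a target rate. The sequential allocation problem is
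$$R=\sup_{\text{procedures}}\ \inf_{\theta\in\Theta}\frac{e(\theta)}{r(\theta)}.\tag{1}$$
If $\Theta$ is finite and $r\equiv1$, then $R$ is the best decay rate of the Bayes probability of incorrect selection under any prior with support $\Theta$.

One natural target comes from OCBA-m. Let $c$ lie strictly between the optimal and nonoptimal means, and hold the sample means at $\theta$. Under OCBA-m, the lower bound of Chen, He, and Fu then approaches one at the exponential rate
$$r_c(\theta)=\Big(2\sum_{i=1}^k\frac{\sigma_i^2}{(\theta_i-c)^2}\Big)^{-1}.\tag{2}$$
We call this the *OCBA-m rate*. Their choice of $c$ is the midpoint of the $m$-th and $(m+1)$-th smallest means, which we denote by $c(\theta)$.

## 3. Near-Optimal Sequential Allocation Scheme

For $w\in\mathcal W$ and $x\in\mathbb R^k$, put
$$D(w,x,\theta)=\sum_{i=1}^k w_i\frac{(x_i-\theta_i)^2}{2\sigma_i^2}.$$
Call $\theta,\theta'\in\Theta$ *rivals* if $S(\theta)\ne S(\theta')$. Define
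$$V=\inf_{x\in\mathbb R^k}\ \max_{w\in\mathcal W}\ \inf_{\text{rivals}}\ \frac12\Big[\frac{D(w,x,\theta)}{r(\theta)}+\frac{D(w,x,\theta')}{r(\theta')}\Big].\tag{3}$$
Define $U$ in the same way, with the average of the two ratios replaced by their maximum. Clearly $U\le2V$.

The innermost infimum in (3) is upper semicontinuous in $(w,x)$, and $\mathcal W$ is compact. Hence there is a Borel maximizer $w(x)$ (Bertsekas and Shreve 1978, Proposition 7.33).

### 3.1 Bounding the Probability of Correct Selection

Fix a procedure and $x\in\mathbb R^k$. By adding unused replications, assume $\sum_iN_i=T$. Under $P_x$, the pair $(N/T,S_m)$ lies in a compact set, so it converges in law along a subsequence of budgets. Let $(w,S)$ belong to the support of the limit. For every $\varepsilon>0$, the event
$$E_T=\{\|N/T-w\|_\infty<\varepsilon,\ S_m=S\}$$
has $P_x$-probability bounded away from zero for large $T$ in this subsequence.

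Take $\theta\in\Theta$ with $S(\theta)\ne S$. The log likelihood ratio of $P_x$ to $P_\theta$ is $T\,D(N/T,x,\theta)+M_T$, where $M_T$ is a mean-zero $P_x$-martingale with variance $O(T)$. Changing measure on $E_T\cap\{M_T\le\varepsilon T\}$ gives
$$P_\theta\{S_m\ne S(\theta)\}\ge\big(P_x(E_T)-o(1)\big)\exp\{-T[D(w,x,\theta)+O(\varepsilon)]\}.$$
Thus $e(\theta)\le D(w,x,\theta)$ whenever $S(\theta)\ne S$. Every pair of rivals contains such a $\theta$, and $x$ was arbitrary. Therefore
$$R\le U.\tag{4}$$

### 3.2 Sequential Allocation Scheme

Let $T\ge2k+1$ and $n=\lfloor\sqrt{T+k^2}\rfloor-k$.

**Rival Allocation Procedure**

> **INITIALIZE.** Simulate every design $n$ times. Let $x^1$ be the vector of sample means.
>
> **LOOP** for $t=1,\dots,n$:
>
> - **ALLOCATE.** Set $w^t=w(x^t)$.
> - **SIMULATE.** Take $\lfloor nw_i^t\rfloor+1$ new replications of each design $i$. Let $Y_i^t$ be their mean.
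> - **UPDATE.** Set $x_i^{t+1}=(1-w_i^t)x_i^t+w_i^tY_i^t$.
>
> **SELECT.** Let $A(\theta)=\sum_{t=1}^nD(w^t,x^t,\theta)$. Report a subset $S$ minimizing $F(S)=\inf\{A(\theta)/r(\theta):\theta\in\Theta,\ S(\theta)=S\}$.

The procedure uses at most $n^2+2kn\le T$ replications.

Let $\theta$ be the true mean vector. By convexity,
$$w_i^t(x_i^t-\theta_i)^2\le(x_i^t-\theta_i)^2-(x_i^{t+1}-\theta_i)^2+w_i^t(Y_i^t-\theta_i)^2 .$$
Multiplying by $n/\sigma_i^2$ and summing over $t$ and $i$ gives
$$2nA(\theta)\le\sum_i\frac{n(x_i^1-\theta_i)^2}{\sigma_i^2}+\sum_{t,i}\frac{nw_i^t(Y_i^t-\theta_i)^2}{\sigma_i^2}.$$
Each term is at most the square of a standardized batch mean. Given the past, the $k$ standardized means of a round are independent standard normals. Hence all $k(n+1)$ of them are independent standard normals.

Their Euclidean norm is a 1-Lipschitz function with mean at most $\sqrt{k(n+1)}$. Gaussian concentration gives, for every $a\ge0$,
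$$P_\theta\{A(\theta)\ge na\}\le\exp\Big\{-\Big(n\sqrt a-\sqrt{k(n+1)/2}\Big)_+^2\Big\}.\tag{5}$$
This bound holds for any Borel allocation map in the ALLOCATE step.

Now suppose that $S\ne S(\theta)$ is reported. For every $\theta'\in\Theta$ with $S(\theta')=S$, summing the guarantee in (3) over the rounds gives
$$\frac{A(\theta)}{r(\theta)}+\frac{A(\theta')}{r(\theta')}\ge2nV.$$
Hence $A(\theta)/r(\theta)+F(S)\ge2nV$. Also $F(S)\le F(S(\theta))\le A(\theta)/r(\theta)$. It follows that $A(\theta)\ge nVr(\theta)$. Since $n^2/T\to1$, (4) and (5) prove our main result.

**Theorem 1.** *In the model of Section 2, for every $\Theta$ and $r$,*
$$V\le R\le U\le2V.$$
*For every $T\ge2k+1$ and $\theta\in\Theta$, the Rival Allocation Procedure satisfies*
$$P_\theta\{S_m\ne S(\theta)\}\le\exp\Big\{-\Big(n\sqrt{Vr(\theta)}-\sqrt{k(n+1)/2}\Big)_+^2\Big\}.$$
*In particular, its rate is at least $Vr(\theta)$.*

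### 3.3 Solution for Unrestricted Means

Let $\Theta$ contain every vector with a unique optimal subset, and let $r(\theta)=r_{c(\theta)}(\theta)$. With the variances listed in increasing order, define
$$\kappa=\sum_{i=1}^k\frac{\sigma_{(i)}^2}{\sigma_{(1)}^2+\dots+\sigma_{(i)}^2}.$$
No other order gives a larger sum. Indeed, if adjacent variances $a\le b$ follow a partial sum $s$, exchanging them lowers the sum by $\frac{ab}{s+a+b}\big(\frac1{s+a}-\frac1{s+b}\big)\ge0$.

**An allocation.** Given $x$, number the designs by increasing $|x_i-c(x)|$. Break ties here and in $S(x)$ by label. Set
$$s_i=\sigma_1^2+\dots+\sigma_i^2,\qquad w_i\propto\sigma_i^2/s_i.\tag{6}$$
Suppose $S(\theta)\ne S(x)$, and let $\varepsilon=\max_i|x_i-\theta_i|/\sqrt{s_i}>0$. Then $D(w,x,\theta)\ge\varepsilon^2/(2\kappa)$.

Choose $i\in S(x)\setminus S(\theta)$ and $j\in S(\theta)\setminus S(x)$. Put $l=\max(i,j)$ and $z=\varepsilon\sqrt{s_l}$. We have
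$$x_i\le c(x)\le x_j,\qquad \theta_j<c(\theta)<\theta_i.$$
These inequalities imply $x_j-x_i\le2z$ and $|c(x)-c(\theta)|\le z$. Every design $h\le l$ therefore has $|x_h-c(x)|\le2z$ and $|\theta_h-c(\theta)|\le4z$. By (2), $r(\theta)\le8z^2/s_l=8\varepsilon^2$. Thus
$$D(w,x,\theta)\ge r(\theta)/(16\kappa).$$

Run the procedure with allocation (6), and report a most frequent subset among $S(x^1),\dots,S(x^n)$. If the report is wrong, then $S(x^t)\ne S(\theta)$ in at least $n/2$ rounds. Hence $A(\theta)\ge nr(\theta)/(32\kappa)$, and (5) applies.

**A matching bound.** By reflection, assume $m\le k/2$, and put $q=k-m+1$. Keep the $q$ designs with the largest terms in $\kappa$. Number them $1,\dots,q$ in their existing order of increasing variance, and let $s_i$ be their partial variance sums.

Deleting designs cannot decrease the remaining terms, so $\sum_{i\le q}\sigma_i^2/s_i\ge\kappa/2$. The first term is $1$ and the second is at least $1/2$. Hence $\sum_{i=2}^q\sigma_i^2/s_i\ge\kappa/6$.

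For large $M$, set $x_1=0$ and $x_i=M^i$ for $2\le i\le q$. Put the other $m-1$ designs at $-M^{q+1}$. For $2\le i\le q$, obtain $\theta^i$ from $x$ by changing the sign of $x_i$. Then $x$ and $\theta^i$ are rivals, and as $M\to\infty$,
$$r(\theta^i)\sim\frac{M^{2i}}{8s_i},\qquad D(w,x,\theta^i)=\frac{2w_iM^{2i}}{\sigma_i^2}.$$
Therefore $U\le\max_w\min_{2\le i\le q}16w_is_i/\sigma_i^2\le96/\kappa$. We have proved the following.

**Theorem 2.** *For arbitrary known variances, allocation (6) with the most-frequent-subset rule has rate at least $r_{c(\theta)}(\theta)/(32\kappa)$ at every $\theta$ with a unique optimal subset. No procedure guarantees more than the fraction $96/\kappa$ of the OCBA-m rate at all such $\theta$.*

For equal variances, $\kappa$ is the harmonic number, which recovers the known logarithmic loss (Bubeck et al. 2013, Degenne 2023). For widely separated variances, $\kappa$ approaches $k$.

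### 3.4 Solution for a Given Configuration

Fix means $J_1\le\dots\le J_m<J_{m+1}\le\dots\le J_k$. In this subsection and the next, $\Theta$ consists of all relabelings of $J$, and $r\equiv1$. The variances stay attached to the labels.

With a common variance, $R$ is then the best rate at $J$ among all procedures that treat the labels symmetrically. Indeed, such procedures have the same rate at every relabeling, and a random relabeling makes any procedure symmetric without lowering its smallest rate.

For a distribution $\lambda$ on $\Theta$, let $\beta(\lambda)=\max_S\lambda\{S(\theta)=S\}$. Call $\lambda$ *undecided* if $\beta(\lambda)\le1/2$.

**Lemma 1.** *We have*
$$V=\min_{\lambda\text{ undecided}}\ \max_i\frac{\operatorname{Var}_\lambda(\theta_i)}{2\sigma_i^2}.\tag{7}$$
*Moreover, for every $x$ and every $\lambda$ with $\beta(\lambda)<1$,*
$$R\le\frac1{1-\beta(\lambda)}\max_i\frac{E_\lambda(\theta_i-x_i)^2}{2\sigma_i^2}.\tag{8}$$

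*Proof.* A uniformly chosen member of a random pair of rivals has an undecided law. Conversely, every undecided law arises in this way. To see this, lay out its masses on a circle of length one, grouped by optimal subset, and pair a uniform point with its antipode.

By the finite minimax theorem, the maximum in (3) therefore equals $\min_\lambda\max_iE_\lambda(\theta_i-x_i)^2/(2\sigma_i^2)$ over undecided $\lambda$. Minimizing over $x$ gives (7).

For (8), fix $w$, and let $a$ be the innermost infimum in the definition of $U$. All $\theta$ with $D(w,x,\theta)<a$ have the same optimal subset. Hence $E_\lambda D(w,x,\theta)\ge(1-\beta(\lambda))a$. Now use (4). ∎

For this $\Theta$, the allocation $w(x)$ solves a linear program whose most violated constraint is found by $m+1$ assignment problems. One finds the relabeling with the smallest $D$, and then forces each of its $m$ optimal designs in turn to be nonoptimal. The SELECT step is one more assignment problem.

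We next compare $V$ with static allocations. Let $u$ be a positive function on the mean values such that
$$\frac1{u(J_i)}+\frac1{u(J_j)}\le(J_j-J_i)^2\qquad(i\le m<j).\tag{9}$$
Let $\lambda$ attain (7). Put
$$P_i=\lambda\{i\in S(\theta)\},\qquad p_i=\min(P_i,1-P_i),\qquad G=\{i:P_i>1/2\}.$$
Then $\sum_ip_i=E_\lambda|S(\theta)\triangle G|$. If $|G|\ne m$, this symmetric difference is never empty. If $|G|=m$, it has at least two elements with probability at least $1/2$. In both cases $\sum_ip_i\ge1$.

Fix $i$ with $p=p_i>0$. Let $Y$ and $Y'$ be independent, with the conditional laws of $\theta_i$ on the sides of probability $p$ and $1-p$, respectively. Put $a=Eu(Y)$ and $a'=Eu(Y')$. The variance decomposition, (9), and Jensen's inequality give
$$\operatorname{Var}_\lambda(\theta_i)\ge p(1-p)E(Y-Y')^2\ge p(1-p)(1/a+1/a').$$
Since $E_\lambda u(\theta_i)=pa+(1-p)a'$, the Cauchy–Schwarz inequality yields
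$$\operatorname{Var}_\lambda(\theta_i)\,E_\lambda u(\theta_i)\ge p\big(\sqrt{p(1-p)}+1-p\big)^2\ge p.$$
The last inequality is strict unless $p=1/2$.

It follows that $V>0$, and that $2V\sigma_i^2E_\lambda u(\theta_i)\ge p_i$ for every $i$, strictly unless $p_i=1/2$. Summing,
$$V\ge\Big(2\max_{\theta\in\Theta}\sum_i\sigma_i^2u(\theta_i)\Big)^{-1}.\tag{10}$$
For $k\ge3$ the inequality is strict, because either some $p_i\ne1/2$ or $\sum_ip_i=k/2>1$.

The function $u(y)=(y-c)^{-2}$ satisfies (9) and gives the rate (2). With a common variance $\sigma^2$, the best rate of a static allocation followed by sample-mean selection is
$$\Gamma=\max_{w\in\mathcal W}\ \min_{i\le m<j}\frac{(J_j-J_i)^2}{2\sigma^2(1/w_i+1/w_j)},$$
since an error is a finite union of pairwise normal tail events. By concavity, some maximizer $w^*$ gives equal weights to tied designs. Then $u(J_i)=w_i^*/(2\sigma^2\Gamma)$ satisfies (9), and the right side of (10) equals $\Gamma$.

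**Theorem 3.** *Let the means be known up to labels, and let $k\ge3$. For arbitrary known variances and every $c\in(J_m,J_{m+1})$, we have $V>\min_{\theta\in\Theta}r_c(\theta)$. With a common variance, $V>\Gamma$. For $k=2$, both inequalities hold in their weak form.*

### 3.5 Determination of the Optimal Rate

Assume a common variance $\sigma^2$. The *gap* of a design is its distance to the nearest mean on the other side, the two sides being the optimal and the nonoptimal designs. On each side, list the gaps as $y_1\le y_2\le\cdots$, and call the index the *rank*. Put $d_l=J_{m+l}-J_{m+1-l}$ and
$$H_1=\sum_{\text{sides}}\sum_ly_l^{-2},\qquad H_2=\max_{\text{sides}}\max_l\,l\,y_l^{-2},\qquad H_{\rm pair}=\sum_{l=1}^{\min(m,k-m)}d_l^{-2}.$$
Taking $u=2/\text{gap}^2$ in (10) gives $\sigma^2V\ge1/(4H_1)$.

For an undecided $\lambda$, (8) gives $\sigma^2R\le\max_iE_\lambda(\theta_i-x_i)^2$. We apply this to three distributions. In each, designs that are not mentioned keep their means.

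**Exchanges.** With probability $1/2$, keep $J$. With probability $d_l^{-2}/(2H_{\rm pair})$, exchange the means of the two designs of rank $l$. Taking $x=J$ gives
$$\sigma^2R\le1/(2H_{\rm pair}).\tag{11}$$

For the other two constructions, fix a side. Use coordinates in which its means are $y_1,y_2,\dots$ and the nearest opposite mean is $0$.

**Cascades.** Fix $l\ge4$ and put $h=\lfloor\log_2l\rfloor$. Let $I_0=\{1,\dots,2^h\}$. For $0\le s<h$, let $I_{s+1}$ be the lower or upper half of $I_s$, whichever has the smaller range of means. The range of $I_s$ is then at most $2^{-s}y_l$.

Choose $b_s$ uniformly from $I_s\setminus I_{s+1}$. Move design $b_0$ to $0$, and move $b_s$ to $y_{b_{s-1}}$ for $1\le s<h$. Move the design originally at $0$ to $y_{b_{h-1}}$, which is a deterministic value. Use that value as its coordinate of $x$, and use the original means for all other coordinates.

The optimal subset is uniform over $2^{h-1}\ge2$ possibilities, so this law is undecided. A design in $I_0\setminus I_1$ has expected squared displacement at most $2^{1-h}y_l^2$. For $s\ge1$, a design in $I_s\setminus I_{s+1}$ has expected squared displacement at most
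$$2^{s+1-h}(2^{1-s}y_l)^2\le2^{2-h}y_l^2.$$
Thus $\sigma^2R\le8y_l^2/l$. For $l\le3$ the same bound follows from (11), since $d_1\le y_l$. Hence
$$\sigma^2R\le8/H_2.\tag{12}$$

**Shifts.** Suppose $y_{l+1}-y_l\le\varepsilon$ for $a\le l<b$. Take the designs holding the means $0,y_a,\dots,y_b$, and index them by $a-1,\dots,b$. Set $x_{a-1}=y_a$ and $x_l=y_l$ for $a\le l\le b$.

Choose an index $j$ with probability proportional to $x_j^{-2}$. Put design $j$ at $0$, each design $l<j$ at $y_{l+1}$, and each design $l>j$ at $y_l$. The largest probability occurs twice, so the law is undecided. Each design $l$ is within $\varepsilon$ of $x_l$ unless it is chosen. Therefore
$$\sigma^2R\le\varepsilon^2+\Big(\sum_{l=a}^by_l^{-2}\Big)^{-1}.\tag{13}$$

Call $J$ *dense* if $y_l/l$ is nonincreasing on a side whose sum $H'=\sum_ly_l^{-2}$ is at least $H_1/2$. In that case take $\varepsilon^2=4/H'$. The ranks with $y_l/l>\varepsilon$ contribute at most $\pi^2H'/24<H'/2$ to $H'$. The remaining ranks form a final segment, on which $y_{l+1}-y_l\le y_l/l\le\varepsilon$. So (13) gives $\sigma^2R\le6/H'\le12/H_1$.

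**Clustered configurations.** Let $c=c(J)$. Call $J$ *clustered* if, on each side, any two distinct distances from $c$ differ by a factor of at least two. Any two distinct mean values $z,z'$ then satisfy
$$|z-z'|\ge\tfrac12\max(|z-c|,|z'-c|).\tag{14}$$
A gap is at most twice the distance from $c$. Hence the multiplicity $n_z$ of the value $z$ satisfies $n_z\le4H_2(z-c)^2$.

Let $\lambda$ attain (7), and put $v=2\sigma^2V$. Let $x_i$ be a mean value nearest to $E_\lambda\theta_i$. Then $(x_i-E_\lambda\theta_i)^2\le v$, so $E_\lambda(\theta_i-x_i)^2\le2v$. There are two cases.

*(i) The vector $x$ is not a relabeling of $J$.* Then some value $z$ is taken by at least $n_z+1$ coordinates of $x$. Fix $n_z+1$ of them. Every $\theta\in\Theta$ differs from $z$ in at least one of these. By (14) and Markov's inequality,
$$1\le(n_z+1)\frac{8v}{(z-c)^2}\le64vH_2.$$

*(ii) The vector $x$ is a relabeling of $J$.* Fix the ranks of the designs under $x$. Consider any $\theta$ with $S(\theta)\ne S(x)$. Among the designs that change side, choose $j$ minimizing $\tau=\max(|x_j-c|,|\theta_j-c|)$. This design moves by at least $\tau$.

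Let $Z$ be the set of mean values on the side of $\theta_j$ that lie within $\tau$ of $c$. Design $j$ enters $Z$, so some design $i$ leaves it. If $i$ changes side, it moves by at least $\tau$, by the choice of $j$. Otherwise $|\theta_i-c|>\tau$, and it moves by at least $\tau/2$, by (14).

Under $x$, designs $i$ and $j$ lie on opposite sides and within $\tau$ of $c$. If $l$ is the smaller of their ranks, then $d_l\le2\tau$. So one of the two designs of rank $l$ moves by at least $d_l/4$. Since $\lambda$ is undecided, a union bound gives
$$\tfrac12\le\lambda\{S(\theta)\ne S(x)\}\le\sum_l2\cdot\frac{32v}{d_l^2}=64vH_{\rm pair}.$$

In both cases $v\ge1/[128(H_2+H_{\rm pair})]$. Collecting the bounds, we obtain the following result.

**Theorem 4.** *Let the variance be common and the means be known up to labels. For every configuration with a unique optimal subset,*
$$\frac1{4H_1}\le\sigma^2V\le\sigma^2R\le\frac9{H_2+H_{\rm pair}}.$$
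*If $J$ is dense, then $\sigma^2R\le12/H_1$. If $J$ is clustered, then $\sigma^2V\ge1/[256(H_2+H_{\rm pair})]$.*

Every configuration becomes clustered if each distance from $c$ is rounded down to a power of two times $d_1/2$. This changes each gap and each $d_l$ by a factor of at most two. Hence, up to a constant, the upper bound in Theorem 4 is the best possible among bounds that depend only on the orders of magnitude of the gaps.

## 4. Comparison with Other Allocation Procedures

The comparisons in this section are analytical and assume a common variance. The symbol $\asymp$ denotes equality up to universal constants.

### 4.1 Static Allocation Procedures

The best static allocation uses the labeled means to allocate, and selects by sample means. Its rate $\Gamma$ is at least that of the static OCBA-m allocation. The procedure of Section 3.4 instead uses the unlabeled means, for both allocation and selection.

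Weights proportional to the inverse squared gaps give $\sigma^2\Gamma\ge1/(4H_1)$. Comparing each design with its nearest opposite design gives $\sigma^2\Gamma\le1/(2H_1)$. Also $H_1\le2(1+\log k)H_2$. Theorem 3 and (12) therefore yield
$$1<R/\Gamma\le64(1+\log k)\qquad(k\ge3).\tag{15}$$

### 4.2 Examples

**Example 1. Similar gaps, different rates.** Let $\sigma=1$, $k\ge4$, and $m\le k/2$. Put one optimal mean at $0$ and the other $m-1$ at $-k$. Put the nonoptimal means at $\sqrt l$ for $l=1,\dots,k-m$. Then $H_1\asymp\log k$ and $H_2+H_{\rm pair}\asymp1$. The configuration is dense, so
$$R\asymp\Gamma\asymp1/\log k.$$
Now round it to a clustered configuration. No gap changes by more than a factor of two, but
$$R\asymp1,\qquad\Gamma\asymp1/\log k.$$
Reflection covers $m>k/2$. Thus the order $\log k$ in (15) is attained for every $m$. Moreover, neither $H_1$ nor $H_2$ determines the order of the optimal rate, even when $m=1$.

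**Example 2. Slippage.** Put $m$ means at $0$ and the others at $\Delta>0$. Assume $3m\le k+1$, and write $q=k-m+1$, so that $q\ge2m$. With the notation of Section 3.4, $\operatorname{Var}_\lambda(\theta_i)=\Delta^2p_i(1-p_i)$ and $\sum_iP_i=m$.

- If $|G|<m$, some $p_i\ge(m-|G|)/(k-|G|)\ge1/q$.
- If $|G|>m$, some $p_i\ge(|G|-m)/|G|\ge1/(m+1)\ge1/q$.
- If $|G|=m$, then $\sum_{i\in G}p_i\ge1/2$, so some $p_i\ge1/(2m)\ge1/q$.

For an upper bound, fix $m-1$ optimal designs, choose the last one uniformly from the other $q$, and apply (8) with $x=E_\lambda\theta$. Together these give
$$\Big(1-\frac1q\Big)\frac{\Delta^2}{2\sigma^2q}\le V\le R\le\frac{\Delta^2}{2\sigma^2q}.$$
Here the Rival Allocation Procedure is optimal up to a factor $1+O(1/k)$. The static rate is $\Gamma=\Delta^2/[2\sigma^2(\sqrt m+\sqrt{k-m})^2]$. For $m=k/3$, the ratio $V/\Gamma$ tends to $3/2+\sqrt2\approx2.91$.

**Example 3. Both ends of Theorem 1.** Let $k=2$ and $m=1$. For the two relabelings of $(0,\Delta)$ with $r\equiv1$, formula (7) gives $V=\Delta^2/(8\sigma^2)$. The choice $x=(\Delta/2,\Delta/2)$ gives $U\le V$. Hence $R=V$.

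Now let the means be unrestricted, with $r(\theta)=(\theta_1-\theta_2)^2/(8\sigma^2)$. Equal allocation gives $R\ge1$. For $x\in\Theta$, the infimum of $D(w,x,\theta')/r(\theta')$ over rivals $\theta'$ of $x$ is $4w_1w_2\le1$. Thus $V\le1/2$, and $R=2V$. Neither constant in $V\le R\le2V$ can be improved.

## 5. Conclusions

The OCBA-m theorem gives a local optimum, among static allocations, of a bound on the probability of correct selection. For independent normal outputs with known variances, Theorem 1 gives a finite-budget bound on the actual error probability. Its guaranteed rate is within a factor of two of the best over all sequential procedures. With a common variance and means known up to labels, the optimal rate depends on the spacings between the means as well as on their gaps.

We have not determined $R$ exactly in general. For configurations that are neither dense nor clustered, (7) characterizes the rate within a factor of two, but we have no closed form. The results concern large budgets, and we have not tested the procedures numerically.

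## References

1. Audibert, J.-Y., S. Bubeck, and R. Munos, "Best Arm Identification in Multi-Armed Bandits," *COLT*, 2010.
2. Bertsekas, D. P. and S. E. Shreve, *Stochastic Optimal Control: The Discrete-Time Case*, Academic Press, 1978.
3. Blackwell, D., "An Analog of the Minimax Theorem for Vector Payoffs," *Pacific Journal of Mathematics* 6, 1956.
4. Bubeck, S., T. Wang, and N. Viswanathan, "Multiple Identifications in Multi-Armed Bandits," *ICML*, 2013.
5. Carpentier, A. and A. Locatelli, "Tight (Lower) Bounds for the Fixed Budget Best Arm Identification Bandit Problem," *COLT*, 2016.
6. Chen, C.-H., D. He, and M. Fu, "Efficient Simulation Budget Allocation for Selecting an Optimal Subset," manuscript. Journal version with L. H. Lee, *INFORMS Journal on Computing* 20(4), 2008.
7. Degenne, R., "On the Existence of a Complexity in Fixed Budget Bandit Identification," *COLT*, 2023.
8. Gabillon, V., M. Ghavamzadeh, and A. Lazaric, "Best Arm Identification: A Unified Approach to Fixed Budget and Fixed Confidence," *NIPS*, 2012.
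9. Gao, S. and W. Chen, "A Note on the Subset Selection for Simulation Optimization," *Winter Simulation Conference*, 2015.
10. Glynn, P. and S. Juneja, "A Large Deviations Perspective on Ordinal Optimization," *Winter Simulation Conference*, 2004.
11. Goldberger, M., "Fundamental Limitations of Fixed-Budget Best-Arm Identification," arXiv:2607.11635, 2026.
12. Goldberger, M. and N. Rudi, "A Simple and General Approach to Top-$k$ Selection," arXiv:2610.26407, 2026.
13. Komiyama, J., T. Tsuchiya, and J. Honda, "Minimax Optimal Algorithms for Fixed-Budget Best Arm Identification," *NeurIPS*, 2022.
14. Vijayan, S., "Towards Minimax Optimal Algorithms for Active Simple Hypothesis Testing," arXiv preprint, 2025.
15. Zhang, G., Y. Peng, J. Zhang, and E. Zhou, "Asymptotically Optimal Sampling Policy for Selecting Top-m Alternatives," arXiv:2111.15172, 2021.
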